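# Multi-Fidelity Planning: With Many Actions, the Price of Random Transitions Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning $H$ steps ahead with $K$ actions takes about $K^H$ simulator calls in a deterministic system. Multi-fidelity best-arm identification charges the same price in stochastic systems, although the guarantees we know of for arbitrary state spaces are larger by a factor exponential in $H$. We show that, when actions are plentiful, the true factor is quasi-polynomial. Let $\epsilon$ be the accuracy, let $n\ge\max\{H,1/\epsilon,\log K\}$ be large, and assume $K\ge n^{300}$. Our planner finds an $\epsilon$-optimal action with $K^H\exp(O(\log^3 n))$ expected calls. Conversely, for $\epsilon=1/H$ and the same assumption, every planner needs $K^H\exp((\log H)^{2-o(1)})$ calls. For a discount $\eta\ge 1/2$ and $K$ at least a fixed power of $1/(1-\eta)$, we deduce that the minimax exponent of $1/\epsilon$ is $\log K/\log(1/\eta)$, up to an additive error $\exp(-\Omega(\sqrt{\log K}))$.

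## 1 Introduction

In multi-fidelity best-arm identification, an agent can replace accurate observations with cheaper, biased ones. Poiani, Metelli and Restelli [1] introduced the problem and applied it to stochastic planning. There, an arm is an initial action and a fidelity is a search depth. One sample of the optimal depth-$m$ value is assumed to cost $\Lambda^m$, where $\Lambda$ is the branching factor.

With deterministic dynamics, this is the size of the search tree. With random dynamics, it is unclear whether a simulator can deliver such a sample. Drawing one successor per action and maximizing lets the search exploit lucky outcomes. Drawing several removes some of this bias, but the extra work is multiplied from layer to layer. We therefore ask: *how much more than $K^H$ does stochastic planning cost?*

**Contributions.** We answer the question for problems with many actions (Assumption 1), with no restriction on the state space, the transitions or the gaps.

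- In Section 3, we prove that no factor polynomial in $H$ and $1/\epsilon$ is enough.
- In Section 4, we prove our main result: a quasi-polynomial factor is enough. The algorithm builds a multi-fidelity bandit at every state, and each layer multiplies its cost by only $K(1+1/n)$.
- In Section 5, we determine the exponent of discounted planning up to an additive error that vanishes as $K$ grows.

## 2 Problem Formulation

We consider a Markov Decision Process (MDP) with an arbitrary measurable state space and actions $[K]$, $K\ge2$. Given an action and a state seen earlier, a simulator call returns an independent reward and next state. An episode has $H$ steps and total reward in $[0,1]$.

The *height* of a state is the number of steps left. By storing the history in the state, we may assume that the whole reward $V(s)$ is observed at height $0$. At the other states,
$$Q(s,i):=\mathbb E_{s'\sim p(s,i)}[V(s')],\qquad V(s):=\max_{i\in[K]}Q(s,i).$$

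A planner is correct if, in every MDP, it returns an action $\hat I$ with $Q(s_0,\hat I)\ge V(s_0)-\epsilon$ with probability at least $3/4$. We write $N(K,H,\epsilon)$ for the least worst-case expected number of calls of a correct planner.

Deterministic problems can be solved with $2K^H$ calls. Hiding one reward at a random leaf of a deterministic tree gives $3/4\le 1/K+N/K^H$ for $\epsilon<1$, and so
$$N(K,H,\epsilon)\ge K^H/4.\tag{1}$$

The symbols $c$ and $C$ denote positive universal constants, and $n_0$ is a sufficiently large universal constant.

**Assumption 1** (Many Actions)**.** *The integer $n\ge\max\{H,1/\epsilon,\log K,n_0\}$ satisfies $K\ge n^{300}$.*

## 3 Lower Bound

**Theorem 1.** *Under Assumption 1, if $H\ge n_0$ and $e^{-\sqrt H}\le\epsilon\le1/16$, then*
$$N(K,H,\epsilon)\ge K^H\exp\left(c\,\frac{\log H\,\log(1/\epsilon)}{(\log\log H)^2}\right).$$

The proof is in Appendix B. In the hard instances, a bad action leads to a promising state with a small probability $q$. These false leads shrink the value gap by a fraction of order $q$, while dismissing them takes information of order $q\log(1/q)$. The difference builds up over the layers.

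Theorem 1 limits the cost model of [1] in undiscounted problems. A sampler of $Q(s_0,i)$ with bias at most $\epsilon/4$, variance at most $1$ and expected cost $\lambda$ yields, by median of means, a planner with $O(K\lambda\epsilon^{-2}\log K)$ calls. Hence, for $\epsilon=1/H$ and $H^{300}\le K\le e^H$, the ratio $\lambda/K^{H-1}$ cannot be polynomial in $H$.

## 4 Promote and Screen

Our fidelities all look at the full depth and differ in the effort they spend. We set
$$z=n^{-3},\quad \ell=\lceil1000\log n\rceil,\quad L=4000\ell,\quad R=n^{146},\quad M=1+\lceil3L\log n\rceil.$$
A state of height $h$ has fidelities $1,\dots,M+H-h$, so there are at most $2n$ of them.

For each fidelity, a procedure $\mathrm{Inc}(s,m)$ returns a random number in $[0,1]$. We define
$$y_m(s):=\mathbb E[\mathrm{Inc}(s,m)],\qquad F_m(s):=\sum_{j=1}^m y_j(s),\qquad F_0:=0.$$
At height $0$, Inc returns $V(s)$ if $m=1$ and $0$ otherwise.

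**The bandit at a state.** Fix $s$ of positive height and a fidelity $m$. Arm $i$ has means $\mu_{i,j}:=\mathbb E_{s'\sim p(s,i)}[F_j(s')]$. Let $\theta_j$ be the expected maximum of $\mu_{i,j}$ over $R$ independent uniform arms. Both $\mu_{i,j}$ and $\theta_j$ are nondecreasing in $j$. Put $\beta:=F_{m-1}(s)$ and
$$u_i:=\mu_{i,m}-\mu_{i,m-1},\qquad d_i:=\max_{0\le j<m}(\mu_{i,j}-\theta_j),\qquad c_i:=\big(\max\{\beta,\theta_m\}-\mu_{i,m-1}\big)_++z.$$
The increment that we aim for is
$$Y:=\operatorname{clip}_{[0,1]}\max\Big\{\theta_{m+1}-\beta,\ \ \max_i\big[\mu_{i,m+1}-2(3-d_i/z)_+\big]-\beta,\ \ \max_i\,[u_i-Lc_i]\Big\}.\tag{2}$$

The first term examines a few random arms at a higher fidelity. The second promotes the few arms that stood out at a lower fidelity. The third looks for arms that stand out for the first time, and only this term requires fidelity $m$ on every arm. Its penalty $Lc_i$ makes the search below arm $i$ cheaper, and this saving pays for false alarms.

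**Estimates.** Let $J=n^{29}$. To *estimate* $\beta$, $\mu_{i,j}$ or $u_i$, we average $J$ independent unbiased samples built from Inc, each with a fresh successor where one is needed. To estimate $\theta_j$, we draw $J$ lists of $R$ arms, estimate their means, and average the $J$ maxima.

---

**Algorithm 1** Promote and Screen. Thresholds $\sigma$ lie in $[z,1]$, and all calls use fresh randomness.

$\mathrm{Trial}(s,m,\sigma)$:

1. Estimate $\beta$, all $\mu_{i,j}$ with $j<m$, and all $\theta_j$ with $j\le m+1$. Form the plug-in values $\hat d_i,\hat c_i$. Estimate $\mu_{i,m+1}$ whenever $\hat d_i\ge3z/2$.
2. For each arm $i$ with $\sigma_i:=\sigma+L\hat c_i<1$:
   - run $\mathrm{Flag}(s',m,\sigma_i)$ on one successor $s'$;
   - if it returns $1$, run $\mathrm{Flag}(\cdot,m,\sigma_i/2)$ on $\lceil\ell/\sigma_i\rceil$ fresh successors;
   - if at least $\ell/8$ of these return $1$, estimate $u_i$.
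3. Return (2) computed from the estimates, omitting the terms that were not estimated.

$\mathrm{Inc}(s,m)$: run $\mathrm{Trial}(s,m,z)$ a total of $2n/z$ times, and return $(\text{largest output}-2z)_+$.

$\mathrm{Flag}(s,m,\sigma)$: at height $0$, return a Bernoulli variable of mean $y_m(s)$. Otherwise:

1. Let $X$ be the output of $\mathrm{Trial}(s,m,\sigma)$.
2. For each $v\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $v\le X$, run further copies of this trial until $8\ell$ outputs are at least $v$ or $\lceil\ell/v\rceil$ copies have been run. If $\tau_v$ copies were run, accept $v$ with probability $\tau_v/\lceil\ell/v\rceil$.
3. Return $1$ if some $v$ is accepted, and $0$ otherwise.

**At the root**, estimate $\mu_{i,M}$ for every $i$ and recommend the arm with the largest estimate.

---

**Theorem 2.** *Under Assumption 1, with probability at least $1-e^{-n}$, Algorithm 1 estimates every $Q(s_0,i)$ within $1/(2n)$. Its expected cost is at most $K^H\exp(C\log^3n)$, even if a simulator call at height $h$ is charged $K^{h-1}$. In particular,*
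$$N(K,H,\epsilon)\le K^H\exp(C\log^3n).$$

The proof is in Appendix C. Accuracy $1/H$ corresponds to constant accuracy with unit rewards at each step. In that case, Theorems 1 and 2 with $n=H$ give the following.

**Corollary 1.** *If $H\to\infty$ and $H^{300}\le K\le e^H$, then*
$$\exp\big((\log H)^{2-o(1)}\big)\le\frac{N(K,H,1/H)}{K^H}\le\exp\big(C\log^3H\big).$$

## 5 Discounted Planning

Consider now an infinite horizon, rewards in $[0,1]$ and a discount $\eta$. Define $N_\eta(K,\epsilon)$ as before, and let
$$p^*(K,\eta):=\limsup_{\epsilon\to0}\frac{\log N_\eta(K,\epsilon)}{\log(1/\epsilon)},\qquad p_0:=\frac{\log K}{\log(1/\eta)}.$$
The number $p_0$ is the exponent of deterministic search.

**Theorem 3.** *If $\eta\in[1/2,1)$ and $K\ge(1-\eta)^{-C}$, then*
$$p_0\le p^*(K,\eta)\le p_0+\exp\big(-c\sqrt{\log K}\big).$$

The proof is in Appendix D. Here $K$ stays fixed while $\epsilon\to0$. For comparison, the near-optimal identification bound of [1], with $\lambda_m=K^m$, has worst-case exponent $p_0+2$ and assumes a sampler of optimal values. In its regime, Theorem 3 has a smaller exponent and needs only a simulator.

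## 6 Related Works

**Multi-fidelity bandits.** Later work on the model of [1] obtained new algorithms and asymptotically optimal costs [2, 3]. These results take the fidelities as given. We construct them, and arrange for the maximum of a multi-fidelity bandit to serve as a multi-fidelity arm for its parent.

**Planning with a simulator.** Kearns, Mansour and Ng [4] introduced sparse sampling and the hidden-reward argument behind (1). TrailBlazer [5] has polynomial complexity under instance-dependent conditions. Beck et al. [6] obtain a polynomial cost in general discounted MDPs, with a recursion whose sample sizes grow by a factor of at least $4K^2/(1-\eta)^2$ per level. Methods for repeatedly nested expectations [7, 8] approach the rate $\epsilon^{-2}$ at fixed depth, with constants that grow at least exponentially in the depth. Belomestny [9] finds exact exponents under regularity assumptions on the transitions. The recent preprint [10] also concerns the discounted problem at one state; we have not compared its bounds with ours.

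**Tools.** Spending extra samples only on promising candidates is familiar from noisy search [11]. Bounding information per unit cost is a standard route to composition lower bounds [12]. Appendix D uses multilevel Monte Carlo [13] and martingale control variates, as in information relaxation [14].

## 7 Conclusions

With many actions, random transitions cost a quasi-polynomial factor over deterministic search. Two questions remain open. Our results do not cover small action sets such as $K=2$, and Corollary 1 leaves the power of the logarithm between $2$ and $3$. The constants are not optimized, and Algorithm 1 is not intended for practical use.

## A Notation

The main symbols are listed below. Other symbols are local to the appendix that defines them.

| Symbol | Meaning |
|---|---|
| $K,H,\epsilon,\eta$ | Number of actions, horizon, accuracy, discount |
| $n$ | Size parameter of Assumption 1 |
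| $F_m(s),\ y_m(s)$ | Value and increment of state $s$ at fidelity $m$ |
| $\mu_{i,m}$ | Mean of arm $i$ at fidelity $m$ |
| $\theta_m$ | Expected best mean among $R$ random arms |
| $u_i,\ d_i,\ c_i$ | Increment, earlier lead and deficit of arm $i$ |
| $Y$ | Target increment (2) |
| $z,\ \ell,\ L$ | Resolution, screening size, penalty factor |

## B Lower Bound

### B.1 The hard instances

Every action has $B=n^7$ distinct, equally likely successors, and every state of height $0$ carries a reward bit. Only these bits are unknown. A call reveals at most one of them, so it suffices to bound the number of bits read.

States and actions have hidden types $\mathsf N$ (null), $\mathsf P$ (planted) or $\mathsf S$ (slow). A null state has $K$ null actions. A state of type $\tau\in\{\mathsf P,\mathsf S\}$ has one action of type $\tau$ in a uniform position, and its other actions are null.

An action of height $1$ leads to independent bits, of mean $3/4$ for type $\mathsf P$ and $1/4$ otherwise. At greater heights, the successors receive independent types as follows.

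| Type of the action | Type of a successor |
|---|---|
| $\mathsf N$ | $\mathsf S$ with probability $q$, otherwise $\mathsf N$ |
| $\mathsf P$ | $\mathsf S$ with probability $q$, otherwise $\mathsf P$ |
| $\mathsf S$ | $\mathsf P$ with probability $g$, otherwise $\mathsf S$ |

Going upward from height $1$, we stack $k$ windows of $D$ layers each, where
$$D=\lceil H^{1/4}\rceil,\quad \kappa=\log\log D,\quad g=\frac\kappa D,\quad q=\frac{3\cdot10^5\kappa^2}{D\log D},\quad \alpha=2qD+e^{-\kappa},\quad k=\Big\lfloor\frac{\log(1/\epsilon)}{4\alpha}\Big\rfloor.$$
At the top of each window, the law of an $\mathsf S$-action becomes the new law of a $\mathsf P$-action. The law of an $\mathsf S$-action is then reset to that of a null action. For large $H$ we have $kD\le H-1$, and the remaining layers use $q=g=0$.

A *strategy* on an action is a randomized adaptive rule for reading bits below it. Let $\mathcal L^\tau$ be the likelihood ratio of the bits read, for type $\tau$ against type $\mathsf N$. With $G=Bn^6$, set
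$$\varphi(x):=x-1-\log x,\qquad \chi(x):=\frac{(x-1)^2}{x-1+G}.$$
Under the null law, let $T$ be the expected number of bits read, and define
$$X^\tau:=\mathbb E[\chi(\mathcal L^\tau)],\qquad A:=\mathbb E[\varphi(\mathcal L^{\mathsf S})].$$

### B.2 Proof of Theorem 1

Fix a strategy on an action of height at least $2$. Conditionally on successor $j$ being null, the subtree below its action $i$ has the null law and is independent of the rest. The queries made there thus form a strategy on that action. An overline denotes the corresponding quantity, summed over $j\in[B]$ and averaged over $i\in[K]$. Since a successor is null with probability $1-q$,
$$\overline T\le \frac{T}{K(1-q)}.\tag{3}$$

**Lemma 1** (One layer)**.** *Let $\iota=1+n^{-2}$. In every layer,*
$$X^{\mathsf P}\le\iota\,\overline X^{\mathsf P},\qquad X^{\mathsf S}\le\iota\big(\overline X^{\mathsf S}+g\overline X^{\mathsf P}\big).$$
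*Inside a window, with $\omega=q\log(1/q)$, we also have*
$$A\le\iota\,\overline A-\tfrac\omega2\,\overline X^{\mathsf S}+60g\,\overline X^{\mathsf P}.$$

*Proof.* Put $\gamma=1/(Bn^3)$ and define the convex functions
$$\zeta(x):=\frac{(x-1)_+^2}{(x-1)_++\gamma},\qquad \psi(x):=\zeta(x)+(1-x)_+^2.$$

*Step 1: averaging over actions.* Condition on one successor being null, and fix $\tau$. Let $\mathcal L_i$ be the likelihood ratios of its actions, let $x$ be their average, and let $X$ be the average of $\mathbb E[\chi(\mathcal L_i)]$. Each $\mathcal L_i$ evolves as a martingale, and a query changes at most one of them.

The function $u(x):=x-\chi(x)$ is increasing and concave, with $u-1\le G$ and $(u-1)^2\le2G\chi$. Hence $u(\mathcal L_i)$ is a supermartingale whose expected total decrease is $\mathbb E[\chi(\mathcal L_i)]$. Expanding $(u-1)^2$ query by query bounds the expected sum of its conditional variances by
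$$\mathbb E[(u(\mathcal L_i)-1)^2]+2G\,\mathbb E[\chi(\mathcal L_i)]\le4G\,\mathbb E[\chi(\mathcal L_i)].$$

The average $\bar u$ of the $u(\mathcal L_i)$ therefore has a Doob decomposition $\bar u=1+Z-Z'$, with $\mathbb E[Z^2]\le4GX/K$, $Z'\ge0$ and $\mathbb E[Z']=X$. Since $\bar u\le x$ and $\zeta$ is $1$-Lipschitz,
$$\zeta(x)\le Z^2/\gamma+(x-\bar u),\qquad (1-x)_+^2\le2Z^2+2Z'.$$
Taking expectations and using Assumption 1,
$$\mathbb E[\zeta(x)]\le(1+n^{-3})X,\qquad \mathbb E[\psi(x)]\le5X.\tag{4}$$

*Step 2: multiplying over successors.* For the parent action, write $\mathcal L^\tau=\prod_j x_j$, with one likelihood ratio per successor. The function $v(x):=x-\zeta(x)$ is concave, takes values in $[0,1+\gamma]$, and satisfies $(v-1)^2\le\psi$.

Let $\Pi=\prod_jv(x_j)\le\mathcal L^\tau$. Its factors are supermartingales and change one at a time, so
$$\mathbb E[1-\Pi]\le(1+\gamma)^B\sum_j\mathbb E[\zeta(x_j)].$$
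Moreover, $(\Pi-1)^2\le2B\sum_j\psi(x_j)$. Since $u$ is increasing and $\chi(x)\le2(x-1)^2/G$,
$$X^\tau=\mathbb E[1-u(\mathcal L^\tau)]\le\mathbb E[1-\Pi+\chi(\Pi)]\le\sum_j\mathbb E[f(x_j)],\qquad f:=(1+\gamma)^B\zeta+\frac{4B}G\psi.$$

For successor $j$, let $s$ and $t$ be the averages of its actions' likelihood ratios for $\mathsf S$ and $\mathsf P$, and put $w=1-q+qs$. Then
$$x_j=\frac{qs+(1-q)t}{w}\quad(\tau=\mathsf P),\qquad x_j=\frac{(1-g)s+gt}{w}\quad(\tau=\mathsf S).$$
A change of measure gives $\mathbb E[f(x_j)]=\mathbb E[wf(x_j)\mid j\text{ null}]$. As $f$ is convex and nonnegative with $f(1)=0$, Jensen's inequality bounds $wf(x_j)$ by $f(t)$ in the first case and by $f(s)+gf(t)$ in the second. The first two claims now follow from (4).

*Step 3: the cost of false leads.* Take $\tau=\mathsf S$. Likelihood ratios have mean $1$, so
$$A=\sum_j\mathbb E[w\varphi(x_j)\mid j\text{ null}].$$
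Let $\Phi_q(s):=w\varphi(s/w)$. This function is nonnegative and convex in $q$, and vanishes at $q=1$. It is therefore nonincreasing in $q$. We claim that
$$w\varphi(x_j)\le\Phi_q(s)+12g\,\psi(t).\tag{5}$$

If $t\ge1/2$, Jensen's inequality gives the bound $(1-g)\Phi_{q/(1-g)}(s)+g\varphi(t)$, and $\varphi(t)\le2\psi(t)$. If $t<1/2$, then $\psi(t)\ge1/4$ and
$$w\varphi(x_j)-\Phi_q(s)=g(t-s)+w\log\frac{s}{(1-g)s+gt}\le g(t-s+2w)\le3g.$$
This proves (5).

As a function of $s$, $\Phi_q$ is convex, is at most $\varphi$, and has limiting slope $1-q-\omega$. Write $\mathcal L_i$ for the ratios whose average is $s$. Truncating them at $r=n^3$ gives
$$\Phi_q(s)\le\frac1K\sum_i\big[\varphi(\mathcal L_i\wedge r)+(1-\omega)(\mathcal L_i-r)_+\big]\le\frac1K\sum_i\Big[\varphi(\mathcal L_i)-\frac\omega2(\mathcal L_i-r)_+\Big],$$
where we used $\omega\ge2/r$. Finally,
$$\chi(x)\le(x-r)_++\chi(x\wedge r)\le(x-r)_++(4r/G)\varphi(x),$$
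and $4r/G\le n^{-2}$. Combining these inequalities with (4) and (5) proves the last claim. □

*Proof of Theorem 1.* We first bound the information. Suppose that every strategy at the bottom of a window satisfies $X^{\mathsf P}\le a_0T$. There we also have $A=X^{\mathsf S}=0$. Put $a_t=a_0\big(\iota/(K(1-q))\big)^t$ and $b=960\kappa$. We claim that, $t\le D$ layers higher, every strategy satisfies
$$X^{\mathsf P}\le a_tT,\qquad A\le60gt\,a_tT,\qquad A+bX^{\mathsf S}\le\tfrac b8\,a_tT.$$

The first two bounds follow by induction from Lemma 1 and (3). For the third, let $\vartheta=\omega/(4b)$. Since $60gt\le b/16$, one layer higher we have
$$A+bX^{\mathsf S}\le\iota\Big[(1-\vartheta)\big(\overline A+b\overline X^{\mathsf S}\big)+\vartheta\overline A+2bg\overline X^{\mathsf P}\Big]\le a_{t+1}T\Big[\frac b8-\frac\omega{64}+2bg\Big].$$
Our choice of $q$ gives $\omega\ge128bg$ for large $H$, which proves the claim.

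Since $qD\to0$, we have $a_D\le2a_0K^{-D}$. After renaming the types, each window has thus divided the coefficient $a_0$ by at least $4K^D$. At height $1$, the inequality $\chi\le2\varphi$ gives $X^{\mathsf P}\le2T$. Including the remaining layers, every strategy on a root action satisfies
$$X^{\mathsf P}\le4\cdot4^{-k}K^{-(H-1)}T.\tag{6}$$

We next bound the value gap. Call *nominal* the values obtained when successor types and bits occur with exactly their expected frequencies. Let $\Delta$ be the nominal gap between types $\mathsf P$ and $\mathsf N$ at the bottom of a window. All values in the window lie between these two initial values.

Over the window, the null value rises by at most $qD\Delta$, and the planted value falls by at most $qD\Delta$. The slow value ends at most $((1-g)^D+qD)\Delta$ below the initial planted value. The new gap is therefore at least $(1-\alpha)\Delta$. At the root it is at least $(1-\alpha)^k/2\ge\sqrt\epsilon/2\ge2\epsilon$.

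By Hoeffding's inequality and a union bound over at most $(KB)^H$ actions, the following holds with probability at least $0.99$. For every action, the average nominal value of its successors is within $\epsilon/(4H)$ of its own nominal value. All true values are then within $\epsilon/4$ of the nominal ones.

Let $\mathbb P_i$ be the law with the planted root action in position $i$, and let $\mathbb P_{\mathsf N}$ be the law with a null root. A correct planner has $\mathbb P_i(\hat I=i)\ge0.7$. Since $\chi(x)\ge(x-1-G)_+$, the strategies it induces on the root actions satisfy
$$\sum_iX_i^{\mathsf P}\ge\sum_i\big[\mathbb P_i(\hat I=i)-(G+1)\mathbb P_{\mathsf N}(\hat I=i)\big]\ge K/2.$$
By (6), it reads at least $4^kK^H/8$ bits in expectation under $\mathbb P_{\mathsf N}$. The theorem follows because $\alpha=O((\log\log H)^2/\log H)$. □

## C Upper Bound

### C.1 Guarantees of the procedures

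All samples used in an estimate lie in $[0,2n]$. A trial makes at most $e^{2n}$ estimates. By Hoeffding's inequality, they are all within $2z^4$ of their targets, except with probability $e^{-n}$. On this *accurate* event, each computed term of (2) and each $L\hat c_i$ has error at most $z^2$.

**Lemma 2** (Increments and flags)**.** *Let $s$ have height $h$, and write $y=y_m(s)$ and $\kappa_h=(1-n^{-2})^h\ge1/2$. For every $\sigma\in[z,1]$:*

1. *If $h\ge1$, then $Y-3z\le y\le(Y-3z/2)_++z^2$.*
2. *$F_m(s)\le V(s)+2nhz^2\le V(s)+z$.*
3. *$\kappa_h(y-\sigma)_+\le\mathbb P(\mathrm{Flag}(s,m,\sigma)=1)\le100(y+z)$.*
4. *$\mathrm{Flag}(s,m,\sigma)$ runs at most $1+50\ell(y+z)/\sigma$ trials in expectation.*

*Proof.* The claims hold at height $0$. Assume them at height $h-1$. The output $X$ of a trial then satisfies
$$\mathbb P(X>Y+z^2)\le e^{-n},\qquad \mathbb P(X\ge Y-z^2)\ge(1-n^{-3})\,\kappa_{h-1}(Y-\sigma-z^2)_+.\tag{7}$$

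The first inequality follows from accuracy. For the second, we may assume $Y>\sigma+z^2$. On the accurate event, an arm that is not promoted in Step 1 has $d_i<2z$. Since $\mu_{i,m+1}\le2$, its contribution to the second term of (2) is dominated by the first term. This settles the case in which one of the first two terms attains the maximum.

Otherwise, $Y=u_i-Lc_i$ for some $i$. Given accurate estimates in Step 1, we have $u_i-\sigma_i\ge Y-\sigma-z^2>0$. By claim 3 and Jensen's inequality, the first flag of arm $i$ has probability at least $\kappa_{h-1}(u_i-\sigma_i)$. Each subsequent flag has probability at least $\sigma_i/4$. A Chernoff bound shows that the arm then passes, except with probability $e^{-\ell/32}$. This proves (7).

*Claim 1.* If $Y\ge3z$, each trial of Inc reaches $Y-z^2$ with probability at least $z/2$. All of them fail with probability at most $e^{-n}$, which gives the lower bound. The upper bound follows from the first part of (7) and a union bound.

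*Claim 2.* We have $\beta+u_i-Lc_i\le\mu_{i,m}$, and hence $\beta+Y\le\max\{\beta,\max_i\mu_{i,m+1}\}$. By claim 1, each of the at most $2n$ fidelities adds an error of at most $z^2$.

*Claims 3 and 4.* Let $\pi_v=\mathbb P(X\ge v)$ and $t_v=\lceil\ell/v\rceil$. Generate $\tau_v$ independently of the first trial. The value $v$ is accepted with probability $\pi_v\mathbb E[\tau_v]/t_v$, and $\pi_v\mathbb E[\tau_v]\le8\ell$.

Thus each $v\le Y+z^2$ contributes at most $8v$ to the flag probability and at most $8\ell$ expected trials. There are at most $(Y+z^2)/\sigma$ such values, and their sum is at most $2(Y+z^2)$. Larger values are reached with probability at most $e^{-n}$, and $\sum_vt_v\le4\ell/\sigma$. Both upper bounds follow from $Y\le y+3z$.

For the lower bound, assume $y>\sigma$. Claim 1 then gives $y\le Y-z$. Choose the grid value with $v\le y<2v$. By (7),
$$\pi_v\ge(1-n^{-3})\kappa_{h-1}(y-\sigma).$$
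A Chernoff bound gives $\tau_v\ge\min\{t_v,\lfloor5\ell/\pi_v\rfloor\}$ with probability at least $1-n^{-3}$. So $v$ is accepted with probability at least
$$(1-n^{-3})\min\{\pi_v,2v\}\ge\kappa_h(y-\sigma).\qquad\square$$

### C.2 Cost analysis

We charge $K^{h-1}$ for a call at height $h$, and define
$$W:=n^{70},\qquad \Gamma:=n^{72},\qquad \lambda_{h,m}:=(1+1/n)^hK^h\Gamma^m.$$

**Lemma 3** (Cost of a trial)**.** *At height $h$, the expected cost of $\mathrm{Trial}(s,m,\sigma)$ is at most $\lambda_{h,m}/\sigma$.*

*Proof.* We use induction on $h$, and then on $m$. The procedures at height $0$ cost nothing. Wherever the claim holds, Inc costs at most $n^8\lambda_{h,m}$. Consequently:

- estimating all means of one arm up to fidelity $j$ costs at most $W\lambda_{h-1,j}$;
- estimating $\theta_1,\dots,\theta_j$ costs at most $RW\lambda_{h-1,j}$;
- estimating $\beta$ costs at most $W\lambda_{h,m-1}$.

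Write $\lambda=\lambda_{h-1,m}$. We always have $\sigma_i\ge Lz$. By Lemma 2 and Wald's identity, Step 2 costs at most $W\lambda$ per arm, whatever the outcome of Step 1.

Call arm $i$ a *leader at fidelity $j$* if $\mu_{i,j}>\theta_j+z$. If leaders form a fraction $x$ of the arms, then $\theta_j\ge(\theta_j+z)(1-e^{-xR})$. Hence $x\le\log(3/z)/R\le n/(2R)$. Over all fidelities, there are at most $n^2K/R$ leaders.

Condition on accurate estimates in Step 1. Every promoted arm is then a leader. Consider an arm that enters Step 2 and is not a leader at fidelity $m$. It satisfies $u_i+z\le2c_i$. With $x=Lc_i/(2\sigma_i)$, we have
$$\sigma\le(1-x)\sigma_i,\qquad u_i+z\le4x\sigma_i/L.$$
By Lemma 2, its first flag and its possible further flags cost at most
$$\Big(1+\frac{200\ell x}L\Big)\frac\lambda{\sigma_i}+\frac{400x\sigma_i}L\cdot\frac{2\ell}{\sigma_i}\cdot\frac{4\lambda}{\sigma_i}\le(1+x)\frac\lambda{\sigma_i}\le\frac\lambda\sigma.\tag{8}$$
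The expected number of positive answers among the further flags is at most $800\ell/L<1$. The arm therefore passes with probability at most $e\,2^{-\ell/8}\le1/\Gamma$.

The remaining expected costs are bounded as follows.

| Item | Bound |
|---|---|
| Estimating $\beta$ and all $\mu_{i,j}$ with $j<m$ | $3KW\lambda/\Gamma$ |
| Estimating the $\theta_j$ | $RW\Gamma\lambda$ |
| Promoted arms, and Step 2 on leaders | $2(n^2K/R)W\Gamma\lambda$ |
| Estimating $u_i$ for other arms that pass | $KW\lambda/\Gamma$ |
| Drawing successors for flags | $KW\lambda/\Gamma$ |
| Contribution of inaccurate estimates | $2e^{-n}KW\Gamma\lambda$ |

Their sum is at most $9K\lambda/n^2$. Together with (8), the total is at most $K\lambda(1/\sigma+1/n)\le\lambda_{h,m}/\sigma$. □

### C.3 Proof of Theorem 2

It remains to show that the bias decreases geometrically with the fidelity. Put $\rho=1-1/L$. For $2\le j\le2n+1$ and $m\ge0$, define the profiles
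$$E_j(m):=\rho^{\lfloor(j+m)/2\rfloor-1}\,\mathbf 1\{m<j\}.$$
They are nonincreasing in $m$, and $E_j(m)\le\rho^{m-1}$.

**Lemma 4** (Bias profile)**.** *For every state $s$ of height $h$, there are weights $w_j\ge0$ with $\sum_jw_j\le h$ such that, at all its fidelities,*
$$V(s)-F_m(s)\le\sum_jw_jE_j(m)+6hLz.$$

*Proof.* At height $0$ the left side vanishes. The bias vectors allowed by the statement form a closed convex set, so the property survives averaging over successors. Let $\star$ be an optimal action at $s$. By induction,
$$V(s)-\mu_{\star,m}\le\Psi(m)+6(h-1)Lz,\qquad \Psi:=\sum_jw_jE_j,\qquad \sum_jw_j\le h-1.$$
Write $T_m=V(s)-F_m(s)-6hLz$. Let $\nu$ be the first fidelity of $s$ at which $\mu_{\star,\nu}\ge\theta_\nu+3z$. The first two terms of (2) and Lemma 2 give
$$F_m(s)\ge\theta_{m+1}-4z\quad\text{for all }m\ge1,\qquad F_m(s)\ge\mu_{\star,m+1}-4z\quad\text{for }m>\nu.$$

If $\nu$ does not exist, then $T_m\le\Psi(m)$, and we keep the weights. If $\nu=1$, this inequality holds for $m\ge2$. Since $T_1\le1=E_2(1)$, it suffices to add $1$ to $w_2$.

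Suppose now that $\nu\ge2$, and put $a=(F_{\nu-1}(s)-\mu_{\star,\nu-1})_+$. Then $F_{\nu-1}(s)\ge\mu_{\star,\nu-1}+a-7z$, and at fidelity $\nu$ we have $c_\star\le a+5z$. Using also the third term of (2), we obtain
$$\begin{aligned}
T_m&\le\Psi(m+1)\qquad\text{for }m\notin\{\nu-1,\nu\},\\
T_{\nu-1}&\le\Psi(\nu-1)-a,\\
T_\nu&\le\min\{\Psi(\nu-1)-a,\ \Psi(\nu)+(L-1)a\}.
\end{aligned}\tag{9}$$

We dominate (9) by moving the weights without changing their sum. Let $b=E_\nu(\nu-1)$ and $x=\min\{w_\nu,La/b\}$. Move each weight with index $j\ge\nu+2$ to index $j-1$. Move the amount $x$ from index $\nu$ to $\nu+1$.

First consider the components $j\ne\nu$. Set $f(m)=\nu-1$ for $m\in\{\nu-1,\nu\}$, and $f(m)=m+1$ otherwise. Component $j$ contributes at most $w_jE_j(f(m))$ to (9).

- If $j<\nu$ or $j=\nu+1$, then $E_j(\nu-1)=E_j(\nu)$. Hence $E_j(f(m))\le E_j(m)$.
- If $j\ge\nu+2$, then $E_j(f(m))=0$ for $m\ge j-1$. For smaller $m$, we have $E_j(f(m))\le E_j(m-1)=E_{j-1}(m)$.

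It remains to dominate component $\nu$, together with the terms in $a$, by $(w_\nu-x)E_\nu+xE_{\nu+1}$.

- For $m>\nu$, the contribution is zero.
- For $m<\nu-1$, use $E_\nu(m+1)=E_{\nu+1}(m)\le E_\nu(m)$.
- For $m=\nu-1$, we need $w_\nu b-a\le w_\nu b-xb/L$. This holds because $xb\le La$.
- For $m=\nu$, we need $\min\{w_\nu b-a,(L-1)a\}\le x\rho b$. The first entry satisfies this bound when $x=w_\nu$, and the second does when $x=La/b$.

This completes the induction. □

*Proof of Theorem 2.* Lemmas 2 and 4 show that, at the root,
$$|Q(s_0,i)-\mu_{i,M}|\le H\rho^{M-1}+6HLz+z\le\frac1{4n}.$$
All root estimates are accurate with probability at least $1-e^{-n}$. Their total error is then at most $1/(2n)$, so the recommended action is $\epsilon$-optimal. By Lemma 3, their expected cost is at most
$$KW\lambda_{H-1,M}\le eWK^H\Gamma^M.$$
Since $M=O(\log^2n)$ and $\log\Gamma=O(\log n)$, the result follows. □

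## D Discounted Planning

*Proof of Theorem 3.* For the lower bound, apply the argument for (1) at the largest depth $H$ with $\eta^{H-1}>\epsilon$.

For the upper bound, rescale the rewards so that $V\in[0,1]$. Take
$$n=\big\lfloor\min\{K^a,e^{a\sqrt{p_0}}\}\big\rfloor,\qquad p=p_0+n^{-1/2}.$$
We first choose the universal constant $a$ small, and then the constant $C$ of the theorem large. Theorem 2 then applies with horizon $n$ and size parameter $n^8$. Its overhead $\Theta=\exp(O(\log^3n))$ satisfies $\Theta\le n^{p/2}$. We also have $1/\log(1/\eta)\le p_0\le n^{1/8}$, which gives
$$(K\eta^p)^n\le n^{-3p},\qquad \eta^n\le1/(4n).\tag{10}$$

Let $r_k=n^{-k}$ and $A=20\Theta K^n$. We construct estimators $\hat V_k$ with root mean square error at most $r_k$ and expected cost at most $Ar_k^{-p}$ at every state. Start with $\hat V_0=0$. Suppose that $\hat V_0,\dots,\hat V_k$ are available, and write $r=r_{k+1}$.

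*Step 1: multilevel backups.* For $j\le k$, define $Z_j(s,i)$ as follows. Average $\lceil(\eta r_j)^{-2}\rceil$ rewards. For each $l=1,\dots,j$, add the average of $n^{3(j-l+1)}$ independent copies of $\eta(\hat V_l(s')-\hat V_{l-1}(s'))$.

The mean of $Z_j$ is the expected reward plus $\eta\,\mathbb E[\hat V_j(s')]$. Its variance is at most
$$(\eta r_j)^2+\sum_{l=1}^j4\eta^2r_{l-1}^2n^{-3(j-l+1)}\le2(\eta r_j)^2.$$
Computing $Z_j$, one transition and one further copy of $\hat V_j$ costs at most $10n^3Ar_j^{-p}$ calls. For $j=0$, it costs at most $5$.

*Step 2: an auxiliary problem of small range.* Let $j_t$ be the least $j\ge0$ with $\eta^{t+1}r_j\le n^2r$. Let $j_*$ be the least $j\ge0$ with $\eta^nr_j\le r/4$. By (10), all these indices are at most $k$. Give a trajectory of $n$ steps the payoff
$$G=\sum_{t=0}^{n-1}\eta^t\big[Z_{j_t}(s_t,i_t)-\eta\hat V_{j_t}(s_{t+1})\big]+\eta^n\hat V_{j_*}(s_n).$$
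The estimators for step $t$ are drawn after $i_t$ is chosen, and are stored in the next state. Telescoping gives
$$G=V(s_0)-\sum_t\eta^t\big[V(s_t)-Q(s_t,i_t)\big]+\Xi,$$
where
$$\Xi=\sum_t\eta^t\big[Z_{j_t}(s_t,i_t)-Q(s_t,i_t)+\eta(V-\hat V_{j_t})(s_{t+1})\big]+\eta^n(\hat V_{j_*}-V)(s_n).$$
Each bracket in $\Xi$ has conditional mean zero and $L^2$ norm at most $4\eta r_{j_t}$. Under every policy, therefore, $|\mathbb E[\Xi]|\le r/4$ and $\|\Xi\|_2\le5n^3r$.

Let $v$ be the median of five independent copies of $\hat V_k(s_0)$. Clip $G$ to $[v-b,v+b]$, where $b=n^7r$. Suppose that $|v-V(s_0)|\le b/2$. We always have $G\le V(s_0)+\Xi$, with equality under an optimal policy. Clipping is monotone, and changes $V(s_0)+\Xi$ by at most $(|\Xi|-b/2)_+\le\Xi^2/(2b)$. The optimal clipped value is thus within $r/4+13r/n$ of $V(s_0)$.

*Step 3: the next estimator.* Rescale the clipped payoff to $[0,1]$ and apply Theorem 2. Define $\hat V_{k+1}(s_0)$ as the largest root estimate, scaled back and clipped to $[v-b,v+b]$.

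Its error is at most $r/2$, unless Theorem 2 fails or $|v-V(s_0)|>b/2$. When only the first event occurs, the error is at most $2b$, and this has probability at most $e^{-n^8}$. On the second event, the error is at most $3|v-V(s_0)|$, and
$$\mathbb P(|v-V(s_0)|>x)\le10(nr/x)^6.$$
Both events contribute $o(r^2)$ to the mean square error as $n$ grows. Hence that error is at most $r^2$.

By the weighted bound of Theorem 2, the auxiliary simulator is called at most $\Theta K^{t+1}$ times at step $t$, in expectation. Whenever the respective index is positive, minimality gives
$$r_{j_t}^{-p}\le\big(\eta^{t+1}/(nr)\big)^p,\qquad r_{j_*}^{-p}\le(4n\eta^n/r)^p.$$
Since $K\eta^p\le1$, the expected cost of $\hat V_{k+1}$ is at most
$$Ar^{-p}\Big[5n^{-p}+10\Theta n^{4-p}+\Theta(4n)^p(K\eta^p)^n\Big]+10\Theta K^n.$$
By (10) and $\Theta\le n^{p/2}$, the bracket is at most $1/2$. The cost is therefore at most $Ar^{-p}$, completing the induction.

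Finally, take the least $j$ with $r_j\le\epsilon(1-\eta)/(8\sqrt K)$, and recommend the action maximizing $Z_j(s_0,i)$. Each of these estimates has root mean square error at most $2r_j$. Chebyshev's inequality and a union bound show that the planner is correct. Its cost is $O_{K,\eta}(\epsilon^{-p})$, and $p-p_0=n^{-1/2}\le\exp(-c\sqrt{\log K})$. □
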